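# A Short Proof of Consistency for Multi-Agent Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consistency theorem of Possnig (2023a). Several agents update their policies simultaneously, and each fits a parametric critic to a batch of recent observations. The theorem says that the fitted parameter tracks, in probability, the population parameter of the current policy profile. I derive it from one variance bound and one deterministic subsequence argument. The proof needs no convergence theorem for Markov chains, mixing estimate, Poisson equation or uniform law of large numbers. It also shows that the aperiodicity and minorization assumptions can be dropped, and that convergence is almost sure if batches grow faster than $\log t$.

**Keywords.** Multi-Agent Reinforcement Learning, Batch Estimation, Consistency, Balance Equations.

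## 1. Introduction

This paper simplifies the proof that batch learners can track a moving target in multi-agent reinforcement learning (MARL).

An actor-critic learner estimates a performance measure, the critic, and uses it to adjust a policy. With several learners, the critic should describe today's policies, although the data come from earlier ones. Theorem 1 of Possnig (2023a) shows that this mismatch disappears if the batch is long, but short enough that policies hardly change within it.

The original proof connects the empirical loss to its stationary counterpart through two intermediate population losses. It uses the convergence theorem for finite Markov chains, bounds on ratios of visit probabilities, and two covering arguments, one for policies and one for parameters. It then applies the consistency argument of Newey and McFadden (1994). I know of no other proof of the theorem.[^1]

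The proof given here looks only one period ahead. For a given accuracy, an empirical minimizer is close to its target as soon as *finitely many* equations hold approximately. These are the balance equations for the state frequencies in the batch, together with one equation for the loss at each of finitely many test parameters. This is a deterministic fact, proved by taking a convergent subsequence. The error in each equation is an average of bounded martingale differences plus a vanishing remainder, so the theorem follows.

The ingredients are classical. Showing by a martingale argument that limits of empirical distributions are invariant is the method of Breiman (1960). For controlled chains see Altman and Shwartz (1991) and, for slowly moving parameters, Borkar (2006). Closest to the present argument are Mannor and Tsitsiklis (2005), who show that empirical state-action frequencies concentrate exponentially near the polytope of stationary frequencies under every policy. Identifying limits of minimizers through compactness and uniqueness is standard in extremum estimation. My contribution is to combine these ideas so that a single subsequence handles the state distribution, the random parameter and the moving target together.

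Other tools for changing environments require more preparation. The Poisson equation approach of Andrieu and Moulines (2006), presented accessibly by Laitinen and Vihola (2024), constructs an auxiliary function for each transition kernel, bounds it, and controls its dependence on the kernel. In our problem one would then still have to pass from averages to minimizers. Truquet (2016) uses contraction and mixing bounds for kernels that vary deterministically. In MARL, D'Andrea and Light (2026) prove tracking results for a different estimator, a tabular temporal-difference critic.

Section 2 sets up the model and states the theorem. Section 3 treats the Bellman loss and almost sure convergence, and Section 4 concludes. The complete proof of the theorem is in Appendices A.1 and A.2.

[^1]: Numbering and comparisons refer to the version of April 29, 2023. Of the later version, Possnig (2023b), I have seen only the abstract.

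## 2. Consistency

The model and the numbering of assumptions follow Possnig (2023a). There are $n$ agents and a finite state space $S$. Agent $i$ has a compact action interval $A^i$ and, in period $t$, a policy $\rho^i_t:S\to A^i$. The profile $\rho_t$ takes values in a compact set $\Gamma$. Write $P_\rho$ for the state transition matrix under the profile $\rho$. Distributions on $S$ are row vectors.

Let $\mathcal F_t$ be the history at the start of period $t$. Thus $\rho_t$ and the state $s_t$ are $\mathcal F_t$-measurable, and

$$\mathbf P(s_{t+1}=s'\mid\mathcal F_t)=P_{\rho_t}(s_t,s'). \tag{1}$$

**Assumption 1.** *Each $P_\rho$, $\rho\in\Gamma$, is irreducible and aperiodic.*

By irreducibility, the balance equations $\mu=\mu P_\rho$ have exactly one solution among distributions on $S$. Call it $\mu_\rho$.

Fix an agent and omit the index $i$ from that agent's estimation problem. In period $t$ the agent observes an $\mathcal F_{t+1}$-measurable variable $Z_t$, such as the tuple of state, own action, payoff and next state. The parameter set $\Theta\subset\mathbb R^m$ is compact, and the loss $\ell(z,\theta)$ is bounded and Lipschitz. Batch sizes are deterministic integers $0<K_t<t$ with $K_t\to\infty$. Put

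$$W_t=\{t-K_t+1,\dots,t\},\qquad L_t(\theta)=\frac1{K_t}\sum_{k\in W_t}\ell(Z_k,\theta),$$

and let $\theta_t$ be any measurable minimizer of $L_t$ on $\Theta$.

**Assumption 2.** *There are a function $\phi:\Gamma\times S\times\Theta\to\mathbb R$ and a constant $C$ such that:*

*(1) $\mathbb E[\ell(Z_t,\theta)\mid\mathcal F_t]=\phi(\rho_t,s_t,\theta)$ for all $t$ and $\theta$.*

*(2) For all values of the arguments,*

$$
\begin{aligned}
|\ell(z,\theta)-\ell(z,\theta')|&\le C\|\theta-\theta'\|,\\
|\phi(\rho,s,\theta)-\phi(\rho',s,\theta')|&\le C\big(\|\rho-\rho'\|+\|\theta-\theta'\|\big).
\end{aligned}
$$

Here $C$ is a common bound for the three bounded Lipschitz moduli in the original assumption.

Part (1) needs a word of interpretation. Possnig (2023a) displays only the batch of policies and states as conditioning variables. However, he justifies the assumption by the Markov property, and the proof of his Lemma 3 conditions on observations as well. I therefore condition on the history.

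The narrower reading would make the theorem false. Take one state, a constant policy, $\Theta=[-1,1]$ and $\ell(z,\theta)=(z-\theta)^2$. Let $Z_t=\xi$ for all $t$, where $\xi$ is a single fair random sign. Given only policies and states, the expected loss is $1+\theta^2$, which is minimized at $0$. Yet $\theta_t=\xi$ for all $t$.

**Definition 1.** *Policies follow an actor-critic scheme if, for every $i$,*

$$\rho^i_{t+1}=\rho^i_t+\alpha_t\big[F^i(\rho^i_t,\theta^i_t)+M^i_{t+1}\big].$$

*Here $F^i$ is bounded and continuous, $M^i_{t+1}$ is an almost surely bounded martingale difference sequence, and the stepsizes decrease to zero with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

**Assumption 3.** *$K_t\alpha_{t-K_t}\to0$.*

Definition 1 gives $\|\rho_{t+1}-\rho_t\|\le B\alpha_t$ almost surely, for some constant $B$. Summing over the batch,

$$\max_{k\in W_t}\|\rho_k-\rho_t\|\le BK_t\alpha_{t-K_t}\to0. \tag{2}$$

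This is the only property of the policy updates that we will use.

**Assumption 4.**

*(1) The matrices $P_\rho^j$, $j\ge1$, and the distribution $\mu_\rho$ are Lipschitz in $\rho$.*

*(2) For some $j\ge1$ and $c_P>0$, all entries of $P_\rho^j$ are at least $c_P$, for every $\rho\in\Gamma$.*

Denote the state frequencies in the batch by

$$\nu_t(s)=\frac1{K_t}\sum_{k\in W_t}\mathbf 1\{s_k=s\}.$$

The following lemma is the only probabilistic estimate in the proof.

**Lemma 1.** *Suppose (2) holds. Let the variables $X_k$ be $\mathcal F_{k+1}$-measurable, with $|X_k|\le b$ for a constant $b$. Suppose $\mathbb E[X_k\mid\mathcal F_k]=f(\rho_k,s_k)$ for a continuous $f:\Gamma\times S\to\mathbb R$. Then*

$$\frac1{K_t}\sum_{k\in W_t}X_k-\sum_{s\in S}\nu_t(s)f(\rho_t,s)\to_P0.$$

The population loss under the profile $\rho$ is

$$L^*_\infty(\theta,\rho)=\sum_{s\in S}\mu_\rho(s)\phi(\rho,s,\theta).$$

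It is jointly continuous, because $\mu_\rho$ and $\phi$ are continuous.

**Assumption 5** (Identification)**.** *For each $\rho\in\Gamma$, the function $L^*_\infty(\cdot,\rho)$ has a unique minimizer $\theta^*(\rho)$ on $\Theta$.*

No gap that is uniform in $\rho$ or $\theta$ is assumed.

**Theorem 1** (Possnig 2023a)**.** *Let Assumptions 1–5 hold, and let policies follow Definition 1. For every $\varepsilon>0$,*

$$\lim_{t\to\infty}\mathbf P\big(\|\theta_t-\theta^*(\rho_t)\|>\varepsilon\big)=0.$$

The profiles $\rho_t$ need not converge, and they may depend on the same data as $\theta_t$.

**Remark 1.** Assumptions 1 and 4 can be replaced by the condition that $P_\rho$ is irreducible and continuous in $\rho$. The only other consequence of these assumptions that the proof uses is continuity of $\mu_\rho$, and this is automatic: as $\rho'\to\rho$, every limit point of $\mu_{\rho'}$ solves $\mu=\mu P_\rho$ and so equals $\mu_\rho$. In particular, periodic chains are allowed, as when the state records whose turn it is to move.

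**Remark 2.** Centering one period ahead also repairs a step of the original proof. The proof of Lemma 3 in Possnig (2023a) centers $\mathbf 1\{s_k=s\}$ at its probability given the policies and the first state of the batch. It treats the resulting variables $d_k$ as uncorrelated, which they need not be. Take a constant policy and two states, each retained with probability $p\in(0,1)$, $p\ne\frac12$. Then $\mathbb E[d_kd_{k+1}]=(2p-1)\mathbb E[d_k^2]\neq0$ after the first period of the batch.

## 3. Applications

Consider the squared Bellman loss, the leading example in Possnig (2023a). For an observation $z=(s,a^i,u,s')$ and a discount factor $\gamma$, let

$$\ell(z,\theta)=\Big[u+\gamma\max_{a'\in A^i}Q(s',a',\theta)-Q(s,a^i,\theta)\Big]^2.$$

If the payoff function $u^i$ is bounded and $Q$ is Lipschitz, then $\ell$ is bounded and Lipschitz.

Suppose that, given $\mathcal F_t$, the action profile $a_t$ is drawn from a distribution $\pi_{\rho_t}(\cdot\mid s_t)$, where $\pi_\rho$ is Lipschitz in $\rho$ in total variation. Given $\mathcal F_t$ and $a_t$, let the next state be $s'$ with probability $P_{s_ts'}[a_t]$. Then (1) and Assumption 2 hold with

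$$
\begin{aligned}
P_\rho(s,s')&=\int P_{ss'}[a]\,\pi_\rho(da\mid s),\\
\phi(\rho,s,\theta)&=\int\sum_{s'}P_{ss'}[a]\,\ell\big((s,a^i,u^i(a,s),s'),\theta\big)\,\pi_\rho(da\mid s).
\end{aligned}
$$

Both are Lipschitz in $\rho$ because the integrands are bounded, and $\phi$ inherits the Lipschitz property in $\theta$ from $\ell$. Under the remaining hypotheses of Theorem 1, we obtain

$$\sup_{s,a^i}\big|Q(s,a^i,\theta_t)-Q(s,a^i,\theta^*(\rho_t))\big|\to_P0.$$

Since the proof involves only finitely many martingale averages, it also gives a tail bound, for this or any other admissible loss.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $\varepsilon>0$ there are $c_1,c_2>0$ such that, for all large $t$,*

$$\mathbf P\big(\|\theta_t-\theta^*(\rho_t)\|>\varepsilon\big)\le c_1e^{-c_2K_t}.$$

*If $K_t/\log t\to\infty$, then $\theta_t-\theta^*(\rho_t)\to0$ almost surely.*

For example, the schedules $\alpha_t=(t+1)^{-\beta}$ and $K_t=\lfloor t^\kappa\rfloor$ give almost sure convergence whenever $\frac12<\beta\le1$ and $0<\kappa<\beta$.

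## 4. Conclusion

Consistency of batch critics follows from approximate balance of the observed state frequencies and uniqueness of the population minimizer. How quickly the state process forgets its past never has to be estimated. The cost of arguing by compactness is that the constants in Corollary 1 are not explicit. A convergence rate for $\theta_t$ would require a quantitative form of Assumption 5.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

By the definition of $\nu_t$, the difference in the lemma equals

$$\frac1{K_t}\sum_{k\in W_t}\big[X_k-f(\rho_k,s_k)\big]+\frac1{K_t}\sum_{k\in W_t}\big[f(\rho_k,s_k)-f(\rho_t,s_k)\big]. \tag{3}$$

The terms of the first average are martingale differences bounded by $2b$. They are orthogonal, so this average has second moment at most $4b^2/K_t\to0$. The second average tends to zero by (2), since $f$ is uniformly continuous on the compact set $\Gamma\times S$. ■

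### A.2. Proof of Theorem 1

Fix a dense sequence $q_1,q_2,\dots$ in $\Theta$. Given a profile $\rho$, a distribution $\nu$ on $S$ and a function $L:\Theta\to\mathbb R$, let $D_N(\rho,\nu,L)$ be the largest of the $|S|+N$ errors

$$\big|\nu(s')-(\nu P_\rho)(s')\big|\quad(s'\in S),\qquad\Big|L(q_j)-\sum_{s\in S}\nu(s)\phi(\rho,s,q_j)\Big|\quad(1\le j\le N).$$

The next lemma is deterministic.

**Lemma 2.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there is an $N$ with the following property. For all $\rho$, $\nu$ and $C$-Lipschitz $L$ with $D_N(\rho,\nu,L)\le1/N$, every minimizer of $L$ is within $\varepsilon$ of $\theta^*(\rho)$.*

*Proof.* Suppose not. For every $N$, choose a counterexample $(\rho^{(N)},\nu^{(N)},L^{(N)})$ and a minimizer $x_N$ of $L^{(N)}$ at distance more than $\varepsilon$ from $y_N=\theta^*(\rho^{(N)})$. By compactness, pass to a subsequence along which

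$$(\rho^{(N)},\nu^{(N)},x_N,y_N)\to(\rho,\nu,x,y).$$

Then $\|x-y\|\ge\varepsilon$.

The errors of the first kind vanish, so $\nu=\nu P_\rho$ by continuity of the transition matrix. Hence $\nu=\mu_\rho$. The errors of the second kind also vanish, so $L^{(N)}(q_j)\to L^*_\infty(q_j,\rho)$ for every $j$.

For any $j$ and $l$, the Lipschitz property and the choice of $x_N$ give

$$L^{(N)}(q_j)-C\|x_N-q_j\|\le L^{(N)}(x_N)\le L^{(N)}(q_l).$$

In the limit,

$$L^*_\infty(q_j,\rho)-C\|x-q_j\|\le L^*_\infty(q_l,\rho).$$

By density and continuity, we may replace $q_j$ by $x$ and $q_l$ by any $\theta\in\Theta$. Thus $x$ minimizes $L^*_\infty(\cdot,\rho)$.

Taking limits in $L^*_\infty(y_N,\rho^{(N)})\le L^*_\infty(\theta,\rho^{(N)})$ shows that $y$ minimizes it too.[^2] Assumption 5 forces $x=y$, a contradiction. □

To prove the theorem, fix $\varepsilon>0$ and take $N$ from Lemma 2. Apply Lemma 1 in two ways.

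- For $s'\in S$, take $X_k=\mathbf 1\{s_{k+1}=s'\}$ and $f(\rho,s)=P_\rho(s,s')$, as (1) permits. The batch average of $X_k$ differs from $\nu_t(s')$ by at most $1/K_t$, because the window is shifted by one period. Hence $\nu_t(s')-(\nu_tP_{\rho_t})(s')\to_P0$.

- For $j\le N$, take $X_k=\ell(Z_k,q_j)$ and $f(\rho,s)=\phi(\rho,s,q_j)$, as Assumption 2 permits. Hence $L_t(q_j)-\sum_s\nu_t(s)\phi(\rho_t,s,q_j)\to_P0$.

There are finitely many errors, so $D_N(\rho_t,\nu_t,L_t)\to_P0$. Since $L_t$ is $C$-Lipschitz, Lemma 2 yields

$$\mathbf P\big(\|\theta_t-\theta^*(\rho_t)\|>\varepsilon\big)\le\mathbf P\big(D_N(\rho_t,\nu_t,L_t)>1/N\big)\to0. \tag{4}$$

■

[^2]: Applied to any convergent sequence of profiles, this step shows that $\theta^*$ is continuous. In particular, $\theta^*(\rho_t)$ is measurable.

### A.3. Proof of Corollary 1

We use the inequality of Azuma (1967): if $e_1,\dots,e_K$ are martingale differences with $|e_k|\le c$, then for every $r>0$,

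$$\mathbf P\Big(\Big|\frac1K\sum_{k=1}^Ke_k\Big|\ge r\Big)\le2\exp\Big(-\frac{Kr^2}{2c^2}\Big).$$

Keep $N$ as in (4) and set $b=\max\{1,\sup|\ell|\}$. Consider the $|S|+N$ applications of Lemma 1 above. The bound (2) is deterministic. So beyond some deterministic time, in each application, the absolute value of the second average in (3) plus $1/K_t$ is at most $1/(2N)$.

From then on, $D_N(\rho_t,\nu_t,L_t)>1/N$ requires one of the $|S|+N$ martingale averages to exceed $1/(2N)$ in absolute value. By (4), a union bound and Azuma's inequality with $c=2b$,

$$\mathbf P\big(\|\theta_t-\theta^*(\rho_t)\|>\varepsilon\big)\le2(|S|+N)\exp\Big(-\frac{K_t}{32b^2N^2}\Big).$$

If $K_t/\log t\to\infty$, the right side is summable in $t$. The Borel–Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives almost sure convergence. ■
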